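\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\def\C{\mathbb{C}}
\def\la{\lambda}
\def\T{\mathsf{T}}
\def\cO{\mathcal{O}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A short proof that the Toeplitz rank search computes\\
a compact local Smith-McMillan form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noferini and Van Dooren showed that a variant of the Toeplitz rank search, run in exact
arithmetic on the Laurent expansion at $\la_0\in\C$ of a nonzero rational matrix of known
normal rank, yields a compact local Smith-McMillan form and a maximal set of root vectors.
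We give a short, self-contained proof, and correct an index in the preprint version of the
statement. The proof rests on one elementary lemma, which reads off from a partial
factorization the directions in which the matrix vanishes to a given order. This lemma
gives the termination of the search, the structural indices and the root vectors, with no
appeal to ranks of block Toeplitz matrices. The matrix may be rectangular and rank
deficient, and $\la_0$ may be both a pole and a zero.
\end{abstract}

\section{Introduction}

The transfer function of a linear system is a rational matrix
$R(\la)\in\C(\la)^{m\times n}$, and its behaviour near a frequency $\la_0\in\C$ is
described by two kinds of data \cite{kailath}. The structural indices, which are the
exponents in the local Smith-McMillan form, give the orders of the poles and zeros at
$\la_0$. The root vectors \cite{DopN,GLR,NVroot} give the input directions in which the
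zeros are attained. Van Dooren, Dewilde and Vandewalle \cite{vdv} obtained the indices from
the Laurent expansion of $R(\la)$ by a sequence of column compressions and shifts, known as
the Toeplitz rank search. Noferini and Van Dooren \cite{NV} proved that, with block
triangular compressions, the same search builds a unimodular matrix that reveals a compact
local Smith-McMillan form and contains a maximal set of root vectors.

Their proof\footnote{Theorem numbers and comments concerning \cite{NV} refer to the arXiv
preprint of March 2023. The journal version may differ.} identifies the ranks found by the
search with rank increments of block Toeplitz matrices, through a recursion on those
matrices. It then calls on the rank theorem of \cite{vdv} to show that the search stops and
finds the right indices. The root vectors are treated separately, by a completion lemma
based on two theorems about elementary divisor domains, and by the theory of maximal sets
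in \cite{DopN,NVroot}.

In this paper we replace all these steps by Lemma \ref{Lem:flag}, whose proof takes a few
lines. The lemma computes the space of values $x(\la_0)$ of the vectors $x(\la)$ for which
$R(\la)x(\la)$ vanishes to order greater than $k$. It applies both to the local
Smith-McMillan form and to the state of the search after step $k$. Comparing the two
dimensions proves that the search is correct, and the basis supplied by the lemma gives the
root vectors. As in \cite{NV}, the arithmetic is exact and the normal rank is used in the
stopping test; $R(\la)$ is any nonzero rational matrix.

The algorithm is that of \cite{NV}, and so is the conjugation that proves unimodularity.
The spaces just mentioned go back to the notion of rank of an eigenvector \cite{GS}, and
Lemma \ref{Lem:flag} is a truncated form of the known link between root functions and local
Smith factorizations \cite{DopN,GKS}. The closest earlier argument that we know is by
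Wilkening and Yu \cite[Section 3.1]{WY}. They maintain the same kind of partial
factorization for a square regular polynomial matrix, prove termination with its
determinant, and quote the link with canonical systems of root functions. Related
recursions appear in \cite{FP} for regular matrix polynomials and in \cite{Sti} for
operator functions. Our contribution is the observation that a single lemma, stated for
partial factorizations, proves the whole result for general rational matrices.

Section \ref{Sec:background} fixes the definitions. Section \ref{Sec:Compact} contains the
lemma, the algorithm and the proofs. Section \ref{Sec:examples} gives examples, and Section
\ref{Sec:conclusion} concludes. The Appendix shows that even the existence of the local
Smith-McMillan form need not be assumed.

\section{Background and definitions} \label{Sec:background}

\subsection{The local Smith-McMillan form}

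Throughout, $R\in\C(\la)^{m\times n}$ has normal rank $r\ge1$, and we usually omit the
argument $\la$. A translation of the variable preserves all the notions below, so we take
$\la_0=0$. Matrix blocks are allowed to be empty.

Let $\cO$ be the ring of rational functions with no pole at $0$. For an integer $k$, we
write $W=O(\la^k)$ if $\la^{-k}W$ has entries in $\cO$. A matrix is (left, right)
\emph{invertible at $0$} if it has entries in $\cO$ and its value at $0$ is (left, right)
invertible. By Cramer's rule, the inverse of a matrix that is invertible at $0$ has entries
in $\cO$. If $V$ is left invertible at $0$ and $z$ is a rational vector, then
\begin{equation} \label{cancel}
 Vz=O(\la^k) \quad\Longrightarrow\quad z=O(\la^k),
\end{equation}
because $V(0)$ cannot annihilate the lowest nonzero Laurent coefficient of $z$.

The \emph{structural indices} $\sigma_1\le\dots\le\sigma_r$ of $R$ at $0$ are the integers
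defined by the local Smith-McMillan form \cite{kailath,vdv}: there exist $A$ and $B$,
invertible at $0$, such that
\begin{equation} \label{MCM}
 RB=A\begin{bmatrix}\Lambda_{(r)}&0\\0&0\end{bmatrix},\qquad
 \Lambda_{(r)}:=\diag(\la^{\sigma_1},\dots,\la^{\sigma_r}).
\end{equation}

\subsection{The compact local Smith-McMillan form}

Following \cite{NV}, a right \emph{compact local Smith-McMillan decomposition} is an
identity
\begin{equation} \label{compact}
 RN_r=\hat M_r\Lambda_{(r)},
\end{equation}
in which $N_r\in\C[\la]^{n\times r}$ has a polynomial left inverse and $\hat M_r$ is left
invertible at $0$. When $R$ and $\hat M_r$ are polynomial, it is a compact local Smith
decomposition. A left decomposition of $R$ is the transpose of a right decomposition of
$R^\T$. A square polynomial matrix is \emph{unimodular} if its determinant is a nonzero
constant, in which case its inverse is polynomial.

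\subsection{Null spaces and root vectors}

For every integer $k$, consider the subspaces of $\C^n$
\[
 E_k:=\{x(0)\;|\;x\in\cO^n,\ Rx=O(\la^{k+1})\},\qquad
 E_\infty:=\{x(0)\;|\;x\in\cO^n,\ Rx=0\}.
\]
Clearly $E_k\supseteq E_{k+1}\supseteq E_\infty$. The space $E_0$ is $\ker R(0)$ if $0$ is
not a pole, and it takes the place of that kernel otherwise \cite{NVroot}. If the columns
of $C$ are a basis of $\ker R$ and $C$ is left invertible at $0$, then
$E_\infty=\im C(0)$ by \eqref{cancel}. The last $n-r$ columns of $B$ in \eqref{MCM} are
such a basis, so $\dim E_\infty=n-r$. Minimal bases \cite{For} are also of this kind, so
$E_\infty$ is the space denoted by $\ker_0R$ in \cite{DopN,NVroot}.

\begin{definition}[\cite{DopN,NVroot}]
A vector $y\in\cO^n$ is a \emph{root vector} of order $s\ge1$ if $y(0)\notin E_\infty$ and
$Ry=\la^sv$ with $v\in\cO^m$, $v(0)\ne0$. It is a \emph{root polynomial} if $R$ and $y$ are
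polynomial. Root vectors $y_1,\dots,y_t$ are \emph{independent} if their values at $0$ are
linearly independent modulo $E_\infty$. They form a \emph{complete} set if, in addition,
these values and $E_\infty$ together span $E_0$. A complete set with orders
$s_1\ge\dots\ge s_t$ is \emph{maximal} if for no $i$ is there a root vector $y$ of order
greater than $s_i$ such that $y_1,\dots,y_{i-1},y$ are independent.
\end{definition}

\section{Constructing a compact local Smith-McMillan form} \label{Sec:Compact}

\subsection{Retrieving the structural indices}

The space $E_k$ can be read off as soon as the columns of order at most $k$ have been
separated from the others.

\begin{lemma} \label{Lem:flag}
Let $k$ be an integer, and suppose that
\[
 RX=\begin{bmatrix}VD&W\end{bmatrix},\qquad D=\diag(\la^{s_1},\dots,\la^{s_p}),\qquad
 W=O(\la^{k+1}),
\]
where $X$ is invertible at $0$, $V$ is left invertible at $0$, and the $s_i$ are integers
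with $s_i\le k$. Then the last $n-p$ columns of $X(0)$ are a basis of $E_k$.
\end{lemma}
\begin{proof}
These columns are linearly independent, and they lie in $E_k$ because $W=O(\la^{k+1})$.
Conversely, let $x\in\cO^n$ satisfy $Rx=O(\la^{k+1})$, and write
$x=X\left[\begin{smallmatrix}y\\z\end{smallmatrix}\right]$ with $y\in\cO^p$ and
$z\in\cO^{n-p}$. Then $VDy=Rx-Wz=O(\la^{k+1})$, so $Dy=O(\la^{k+1})$ by \eqref{cancel}.
Since every $s_i\le k$, we get $y(0)=0$. Hence $x(0)$ is a combination of the last $n-p$
columns of $X(0)$.
\end{proof}

The form \eqref{MCM} satisfies the hypothesis for every $k$, with $X=B$ and with $p$ the
number of indices $\sigma_j\le k$. Therefore
\begin{equation} \label{count}
 n-\dim E_k=\#\{j\;|\;\sigma_j\le k\}.
\end{equation}

\subsection{Toeplitz rank search}

Let $R=\sum_{i\ge-\ell}R_i\la^i$ be the Laurent expansion at $0$, where $\ell$ is the order
of the pole, and $\ell=0$ if there is none. Then $E_{-\ell-1}=\C^n$, so
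$\sigma_1\ge-\ell$ by \eqref{count}.

The search starts from $F_{-\ell}:=\la^\ell R$ and $\rho_{-\ell-1}:=0$. At the beginning of
step $k\ge-\ell$, the matrix $F_k$ has entries in $\cO$ and
$F_k(0)=[\,L_{k-1}\;\;H_k\,]$, where $L_{k-1}$ has $\rho_{k-1}$ linearly independent
columns. The step has two parts.
\begin{enumerate}
\item \emph{Compression.} Choose a constant invertible matrix $N_k$ such that
\begin{equation} \label{Nk}
 N_k=\begin{bmatrix}I_{\rho_{k-1}}&Y_k\\0&Q_k\end{bmatrix},\qquad
 F_k(0)N_k=\begin{bmatrix}L_k&0\end{bmatrix},
\end{equation}
where $L_k$ has full column rank. Call this rank $\rho_k$.
\item \emph{Shift.} Set $F_{k+1}:=F_kN_k\Lambda_k^{-1}$, where
$\Lambda_k:=\diag(I_{\rho_k},\la I_{n-\rho_k})$.
\end{enumerate}
The choice made in \cite{NV} is $Y_k=Z_kQ_k$, with $Z_k=-L_{k-1}^\dagger H_k$ the least
squares solution of $L_{k-1}Z_k=-H_k$, and with $Q_k$ a unitary matrix that compresses the
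columns of $H_k+L_{k-1}Z_k$. It satisfies \eqref{Nk}, since those columns are orthogonal to
$\im L_{k-1}$. We allow any choice that satisfies \eqref{Nk}.

The shift divides by $\la$ only columns that vanish at $0$. So $F_{k+1}$ has entries in
$\cO$, it is polynomial if $F_k$ is, and $F_{k+1}(0)$ begins with $L_k$. The steps are
therefore defined for all $k\ge-\ell$. The search stops at the first $k$ with $\rho_k=r$.

The matrix $L_k$ begins with $L_{k-1}$, so $e_k:=\rho_k-\rho_{k-1}\ge0$. Consequently the
accumulated shifts are
\[
 \Delta_k:=\la^{-\ell}\Lambda_{-\ell}\cdots\Lambda_{k-1}
 =\diag(D_{k-1},\la^kI_{n-\rho_{k-1}}),\qquad
 D_k:=\diag(\la^{-\ell}I_{e_{-\ell}},\dots,\la^kI_{e_k}),
\]
with $\Delta_{-\ell}=\la^{-\ell}I_n$. We accumulate the compressions in
\[
 U_{-\ell-1}:=I_n,\qquad U_k:=U_{k-1}\,\Delta_k^{-1}N_k\Delta_k .
\]
We can now state and prove the main theorem of \cite{NV}, directly for rational matrices.

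\begin{theorem} \label{th:main}
Let $R$ have normal rank $r\ge1$ and structural indices $\sigma_1\le\dots\le\sigma_r$ at
$0$, and let the $N_k$ satisfy \eqref{Nk}. For every $k\ge-\ell$, the matrix $U_k$ is
unimodular,
\begin{equation} \label{invariant}
 RU_k=F_kN_k\Delta_k=F_{k+1}\Delta_{k+1},
\end{equation}
and $\rho_k=\#\{j\;|\;\sigma_j\le k\}$. In particular, the search stops at step
$d:=\sigma_r$, and the matrices $N:=U_d$ and $\hat M:=F_dN_d$ satisfy
\begin{equation} \label{final}
 RN=\hat M\,\diag(\Lambda_{(r)},\la^dI_{n-r}),\qquad
 \hat M(0)=\begin{bmatrix}L_d&0\end{bmatrix},\qquad \rank L_d=r.
\end{equation}
The matrix $\hat M$ has entries in $\cO$, and it is polynomial if $R$ is.
\end{theorem}
\begin{proof}
The matrix
\[
 \Delta_k^{-1}N_k\Delta_k=
 \begin{bmatrix}I_{\rho_{k-1}}&\la^kD_{k-1}^{-1}Y_k\\0&Q_k\end{bmatrix}
\]
is polynomial, because the exponents in $D_{k-1}$ are less than $k$, and its determinant is
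$\det N_k\ne0$. So $U_k$ is unimodular. The identity $RU_{k-1}=F_k\Delta_k$ holds for
$k=-\ell$, and multiplying it on the right by $\Delta_k^{-1}N_k\Delta_k$ gives
\eqref{invariant}. Hence \eqref{invariant} holds for all $k\ge-\ell$ by induction.

By \eqref{invariant}, Lemma \ref{Lem:flag} applies with $X=U_k$, $D=D_k$ and $V$ the first
$\rho_k$ columns of $F_{k+1}$, for which $V(0)=L_k$. Together with \eqref{count}, it gives
\[
 \rho_k=n-\dim E_k=\#\{j\;|\;\sigma_j\le k\}.
\]
Thus $\rho_k$ first equals $r$ at $k=\sigma_r$, and $e_k$ is the number of indices equal to
$k$. So $D_d=\Lambda_{(r)}$, and \eqref{final} is \eqref{invariant} and \eqref{Nk} at
$k=d$.
\end{proof}

For a polynomial matrix, $F_{k+1}$ is the matrix $P^{(k)}$ of \cite{NV}, and the product
defining $N$ telescopes to
$N_0\Lambda_0^{-1}\cdots N_d\Lambda_d^{-1}\cdot\Lambda_0\cdots\Lambda_d$. So
\eqref{invariant} contains the factorization $RN=P^{(d)}\Lambda_0\cdots\Lambda_d$ of
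\cite[Theorem 3.2]{NV}, and $P^{(d)}(0)$ has rank $\rho_{d+1}=r$ and nullity $n-r$, as
stated there. One index in that statement needs correcting. The zero block and the final
exponent $d$ belong to the factorization \emph{before} the last shift, as in
\eqref{final}. After it, the final exponent is $d+1$ and the block need not be zero: for
$R=[\,1\;\;\la\,]$ and $N_0=I_2$ we have $d=0$ and $P^{(0)}=[\,1\;\;1\,]$. The first $r$
columns are the same in both factorizations.

\subsection{Extracting compact decompositions and root vectors}

Let $x_1,\dots,x_n$ be the columns of $N$, and let $N_r$ and $\hat M_r$ consist of the
first $r$ columns of $N$ and $\hat M$.

\begin{corollary} \label{Cor:root}
In the setting of Theorem \ref{th:main}, $RN_r=\hat M_r\Lambda_{(r)}$ is a compact local
Smith-McMillan decomposition, and a compact local Smith decomposition if $R$ is polynomial.
The columns $x_j$ with $j\le r$ and $\sigma_j>0$, listed by decreasing $j$, are a maximal
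set of root vectors, of orders $\sigma_j$. The vectors $x_{r+1}(0),\dots,x_n(0)$ are a
basis of $E_\infty$.
\end{corollary}
\begin{proof}
The first $r$ columns of \eqref{final} give \eqref{compact}. The first $r$ rows of $N^{-1}$
are a polynomial left inverse of $N_r$, and $\hat M_r(0)=L_d$ has full column rank.

The last $n-r$ columns of $RN$ are $O(\la^{d+1})$ by \eqref{final}. So Lemma
\ref{Lem:flag}, with $X=N$, shows that for every $k\le d$
\begin{equation} \label{adapted}
 E_k=\spn\{x_j(0)\;|\;j>r \text{ or } \sigma_j>k\}.
\end{equation}
The spaces $E_\infty\subseteq E_d$ both have dimension $n-r$, so they are equal. This
proves the last claim and extends \eqref{adapted} to all $k$. It also shows that
$x_1(0),\dots,x_r(0)$ are linearly independent modulo $E_\infty$.

For $j\le r$ we have $Rx_j=\la^{\sigma_j}v_j$, where $v_j(0)$ is a column of $L_d$ and
hence nonzero. So the $x_j$ with $\sigma_j>0$ are independent root vectors of orders
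$\sigma_j$, and they form a complete set by \eqref{adapted} with $k=0$. Finally, a root
vector $y$ of order greater than $\sigma_j$ has
$y(0)\in E_{\sigma_j}\subseteq\spn\{x_{j+1}(0),\dots,x_n(0)\}$. Then $x_r,\dots,x_{j+1},y$
are not independent, which proves maximality.
\end{proof}

Left decompositions and left root vectors come from running the search on $R^\T$, which has
the same indices by \eqref{MCM}. Moreover, $N$ and the indices are computed from
$R_{-\ell},\dots,R_d$ alone. Indeed $F_k=RU_{k-1}\Delta_k^{-1}$, where $U_{k-1}$ is
polynomial and the exponents in $\Delta_k$ are at most $k$, so $F_k(0)$ involves no
coefficient $R_i$ with $i>k$.

No Toeplitz matrix was needed so far. The rank theorem of \cite{vdv}, which gives the
search its name, now follows from the usual correspondence between Jordan chains and
kernels of Toeplitz matrices \cite{GLR}.

\begin{corollary}
For $k\ge-\ell$, let $T_k$ be the block upper triangular Toeplitz matrix with first block
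row $[\,R_{-\ell}\;\cdots\;R_k\,]$, and let $T_{-\ell-1}$ be empty. Then
$\rank T_k-\rank T_{k-1}=\rho_k$.
\end{corollary}
\begin{proof}
A vector $x=\sum_i\xi_i\la^i\in\cO^n$ satisfies $Rx=O(\la^{k+1})$ exactly when the stacked
vector $(\xi_{k+\ell};\dots;\xi_0)$ lies in $\ker T_k$. So the projection of $\ker T_k$ on
the last block has image $E_k$, and its kernel is a copy of $\ker T_{k-1}$. Since $T_k$ has
$n$ more columns than $T_{k-1}$, the rank increases by $n-\dim E_k=\rho_k$.
\end{proof}

\section{Examples} \label{Sec:examples}

We first run the search on a matrix of normal rank $2$ that has a pole, a zero and a
nontrivial null space:
\[
 R=\begin{bmatrix}\la^{-1}&1&1\\1&2\la&\la+\la^2\end{bmatrix}.
\]
Here $\ell=1$, and we can take $N_{-1}=N_1=I_3$, $Y_0=[\,-1\;\;{-1}\,]$ and $Q_0=I_2$. The
ranks are $\rho_{-1}=\rho_0=1$ and $\rho_1=2$, so $(\sigma_1,\sigma_2)=(-1,1)$, and
\eqref{final} reads
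\[
 R\begin{bmatrix}1&-\la&-\la\\0&1&0\\0&0&1\end{bmatrix}
 =\begin{bmatrix}1&0&0\\\la&1&\la\end{bmatrix}\diag(\la^{-1},\la,\la).
\]
The column $x_2$ is a root vector of order $1$. The column $x_3$ is not in $\ker R$, but it
has the same value at $0$ as the null vector $x_3-\la x_2$, in agreement with Corollary
\ref{Cor:root}.

Two further statements in \cite{NV}, outside the main theorem, are not claimed here,
because they fail as printed. The completion lemma \cite[Lemma 2.4]{NV} asserts that, for
any unimodular $[\,N_r\;\;\tilde N\,]$, there is a polynomial $Y$ with
$R(\tilde N-N_rY)=0$. For $R=[\,1-\la\;\;\la\,]$ and $[\,N_r\;\;\tilde N\,]=I_2$, the only
solution is $Y=\la/(1-\la)$. Corollary \ref{Cor:root} proves what that lemma was needed for
in the algorithm. Also, the conclusions of \cite{NV} describe $N$ as having minimal degree.
For $R=\left[\begin{smallmatrix}1&\la\\0&\la\end{smallmatrix}\right]$ the least squares
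choice gives $N=\left[\begin{smallmatrix}1&-\la\\0&1\end{smallmatrix}\right]$, although
\eqref{compact} already holds with $N_r=I_2$.

\section{Conclusions} \label{Sec:conclusion}

After step $k$, the Toeplitz rank search holds a basis of $E_k$ in the last $n-\rho_k$
columns of $U_k(0)$. Since the spaces $E_k$ depend only on $R$, this one fact accounts for
the termination of the search, the structural indices, the root vectors and the Toeplitz
ranks. The argument uses only the block triangular shape of the compressions, so it remains
valid for other choices than least squares. It concerns exact arithmetic and says nothing
about rounding errors.

\section*{Appendix A}

We took \eqref{MCM} as the definition of the structural indices. For completeness we show
that the search proves its existence, by replacing the determinant in the termination
argument of \cite{WY} with minors. We use only \eqref{cancel}, \eqref{invariant} and the
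unimodularity of $U_k$, none of which depends on \eqref{MCM}.

Each $F_k$ has normal rank $r$, so $\rho_k\le r$. If $\rho_k<r$, then any $r$ columns of
$RU_k$ include one that is $O(\la^{k+1})$, and all are $O(\la^{-\ell})$. So every
$r\times r$ minor of $RU_k$ is $O(\la^{k+1-(r-1)\ell})$. By the Cauchy-Binet formula, the
same holds for $R=(RU_k)U_k^{-1}$. As $R$ has a nonzero $r\times r$ minor, we must have
$\rho_k=r$ for some $k$.

For this $k$, write $F_{k+1}=[\,V\;\;W\,]$ with $V(0)=L_k$. Both $V$ and $F_{k+1}$ have
normal rank $r$, so $W=VG$ for a rational $G$, which has entries in $\cO$ by
\eqref{cancel}. Complete $V$ by constant columns to a matrix $A$ that is invertible at $0$,
and set
\[
 B:=U_k\begin{bmatrix}I_r&-\la^{k+1}D_k^{-1}G\\0&I_{n-r}\end{bmatrix}.
\]
Then $B$ is invertible at $0$ and $RB=[\,VD_k\;\;0\,]$, which is \eqref{MCM}. The indices
are unique by \eqref{count}.

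\end{document}
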